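\documentclass{article}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\avg}[2]{\langle \ell_{#1}\rangle_{#2}}
\renewcommand{\paragraph}[1]{\vspace{1.0mm}\noindent\textbf{#1}}

\title{On deriving generalization from statistical stability\\ with a single exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning algorithm can generalize even though its weights never settle.
Chandramoorthy, Loukas, Gatmiry and Jegelka proved this for algorithms whose
time-averaged loss is insensitive to the replacement of one training point. Their
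proof follows the standard argument for uniform stability: it exchanges a training
point with a test point to bound the mean generalization gap, and then obtains
concentration from McDiarmid's inequality. We show that the exchange can do both
jobs. Performed with an exponential weight, it bounds the logarithmic derivative of
the moment generating function of the gap. The resulting proof takes about half a page,
uses only $e^x\ge 1+x$ and Markov's inequality, and gives the theorem with its original
hypotheses and constants. The same lines also give the stronger rate of Feldman and
Vondr\'ak (2018).
\end{abstract}

\section{Introduction}

With a constant step size, gradient methods may keep moving through weight space
forever. There is then no final hypothesis whose risk could be analyzed.
\citet{clgj} propose to study the long-time average of the loss instead. They call an
algorithm \emph{statistically algorithmically stable} (SAS) with coefficient $\beta$ if
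replacing one of the $n$ training points moves this average by at most $\beta$. Their
main theorem (Theorem~1 of their paper) states that, for losses in $[0,L]$, the gap between
population and empirical risk is at most
$\beta+2(n\beta+L)\sqrt{\log(2/\delta)/(2n)}$ with probability greater than $1-\delta$.

The simplest earlier proof of such a bound that we know is that of \citet{be}, and it is the
one that \citet{clgj} adapt. It treats the mean of the gap and its fluctuations
separately. The mean is handled by a short exchange argument. Most of the work concerns
the fluctuations and is delegated to the inequality of \citet{mcdiarmid}, whose standard proof
needs a martingale decomposition and the lemma of \citet{hoeffding}.

\textbf{Contributions.}
We give a self-contained proof in which this second stage is absent. The gap is a
difference between the loss on a fresh point and the loss on a training point, and this
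form already forces it to concentrate. Section~\ref{sec:setting} recalls the setting,
Section~\ref{sec:main} states the theorem, and Appendix~\ref{app:main} contains the
whole proof. Section~\ref{sec:interpretation} compares the two arguments step by step
and gives an optional refinement with the best possible constant in the exponent. Our
contribution is the proof; the rates were known.

\subsection{Related work}

Our argument combines ideas from two literatures. We are not aware of an earlier
appearance of the combination.

\paragraph{Uniform stability.}
The exchange identity and the sensitivity estimate for the gap that we use are both in
\citet{be}. For $L=1$, \citet{fv18} improved the classical bound to
$8\sqrt{(2\beta+1/n)\log(8/\delta)}$. Bounds linear in $\beta$, up to logarithmic factors,
were found by \citet{fv19} and sharpened by \citet{bkz}. Recently, \citet{nn1,nn2}
obtained the optimal order $\beta\log(1/\delta)+L\sqrt{\log(1/\delta)/n}$. These later
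rates are better than the ones proved here, and their proofs are considerably longer.

\paragraph{Concentration through differential privacy.}
The closest work is \citet{fv18}, which also avoids McDiarmid's inequality. Following
\citet{bassily} and \citet{su}, it draws many independent training sets, selects one with a large
gap by the exponential mechanism, bounds the expected gap of the selected set, and
converts a bound on an expected maximum into a tail bound. We owe to that proof the idea
that the exchange survives a weight that changes by a small factor when one point is
replaced. We put the weight on a single training set, which removes the independent
copies, the selection mechanism and the reduction to maxima.

\paragraph{Exchangeable pairs.}
Bounding the derivative of a moment generating function by resampling a random
coordinate, and then integrating, is the method of \citet[Theorem~1.5]{chatterjee}. Our
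computation adapts that method to the generalization gap, with stability standing in for
the exact antisymmetry assumed there. We do not invoke his theorem.

\section{Training without convergence: the time-averaged loss}
\label{sec:setting}

This section fixes notation, following \citet{clgj}.

\subsection{The training dynamics}

The training set $S=(z_1,\dots,z_n)$ consists of independent draws from a distribution
$\mathcal D$ on $\mathcal Z=\mathbb R^d\times\mathbb R$. Weights $w\in\mathbb W$ incur a
loss $\ell(z,w)\ge0$ at the point $z$, and $L:=\sup_{z,w}\ell(z,w)$ is finite.
A learning algorithm produces an orbit $w_{t+1}=\phi_S(w_t)$, where $\phi_S$ is a possibly
random update such as a step of stochastic gradient descent.

\subsection{Loss statistics and risks}

The orbit need not converge. Only the time averages of the loss are required to do so.

\begin{assumption}\label{ass}
For each $S$ there is a function $z\mapsto\avg{z}{S}$ such that, for Lebesgue-almost
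every $w_0$ (and almost surely, if the updates are random),
\[
  \frac1T\sum_{t=0}^{T-1}\ell(z,w_t)\longrightarrow\avg{z}{S}
  \quad\text{as }T\to\infty,\qquad z\in\mathcal Z .
\]
\end{assumption}

In particular, $0\le\avg{z}{S}\le L$. As usual, $\avg{z}{S}$ is understood to be measurable
in $(S,z)$. The population risk, the empirical risk and the generalization gap are
\[
  R_S=\E_{z\sim\mathcal D}\avg{z}{S},\qquad
  \hat R_S=\frac1n\sum_{j=1}^n\avg{z_j}{S},\qquad
  \Phi_S=R_S-\hat R_S .
\]

\section{One exchange turns stability into generalization}
\label{sec:main}

We first recall the stability condition and then state the bound.

\subsection{Stability of the loss statistics}

\begin{definition}[Statistical algorithmic stability, \citealp{clgj}]\label{def}
An algorithm satisfying Assumption~\ref{ass} is $\beta$-SAS if
\[
  |\avg{z}{S}-\avg{z}{S'}|\le\beta\qquad\text{for all }z\in\mathcal Z
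\]
whenever $S$ and $S'$ differ in at most one position.
\end{definition}

\subsection{The generalization bound}

\begin{theorem}\label{thm}
Consider a $\beta$-SAS algorithm. If $L>0$, then for all $t\ge0$,
\begin{equation}\label{eq:tail}
  \Prob(\Phi_S>\beta+t)\le\exp\Big(-\frac{t^2}{2Lc}\Big),
  \qquad\text{where } c:=2\beta+\frac Ln .
\end{equation}
For any $L\ge0$ and any $\delta\in(0,1)$, with probability at least $1-\delta/2>1-\delta$,
\begin{equation}\label{eq:main}
  R_S\le\hat R_S+\beta+2(n\beta+L)\sqrt{\frac{\log(2/\delta)}{2n}} .
\end{equation}
\end{theorem}

Inequality \eqref{eq:main} is Theorem~1 of \citet{clgj}. The proof, given in
Appendix~\ref{app:main}, rests on one observation. The classical exchange shows that
$\E\Phi_S\le\beta$. With the weight $e^{\theta\Phi_S}$ carried along, it shows that
\[
  \E\big[\Phi_S\,e^{\theta\Phi_S}\big]\le(\beta+Lc\,\theta)\,\E\big[e^{\theta\Phi_S}\big],
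  \qquad\theta\ge0,
\]
and the left side is the derivative of $\E[e^{\theta\Phi_S}]$.

\section{Interpretation of the argument}
\label{sec:interpretation}

What has been removed from the classical proof? The table lists the steps of both
arguments when each is written out in full.

\begin{center}
\begin{tabular}{ll}
\toprule
Proof through McDiarmid's inequality & Appendix~\ref{app:main}\\
\midrule
One replacement moves $\Phi_S$ by at most $c$ & The same\\
Exchange a training point and a test point & The same, with a weight\\
Build the Doob martingale of $\Phi_S$ & Not needed\\
Bound the conditional range of each increment & Not needed\\
Prove Hoeffding's lemma & Use $e^x\ge1+x$\\
Iterate it conditionally over the $n$ increments & Integrate $\beta+Lc\,\theta$\\
Apply Markov's inequality & The same\\
\bottomrule
\end{tabular}
\end{center}

The shorter proof also has a better dependence on $\beta$. McDiarmid's inequality uses
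only the sensitivity of $\Phi_S$, so each of the $n$ coordinates contributes $c^2$ to the
variance parameter. The exchange multiplies the sensitivity by the size of one loss
value, which gives $Lc$ in place of $nc^2$. Indeed, \eqref{eq:tail} says that, with
probability at least $1-\delta$,
\[
  \Phi_S\le\beta+\sqrt{2L(2\beta+L/n)\log(1/\delta)} .
\]
This is the bound of \citet{fv18} with smaller constants. For fixed $L$ and $\delta$, it
vanishes as $n\to\infty$ whenever $\beta\to0$, whereas the error term in \eqref{eq:main}
vanishes only if $\beta\sqrt n\to0$.

Does the martingale at least give better constants? Applied with sensitivity $c$,
McDiarmid's inequality bounds the left side of \eqref{eq:tail} by $\exp(-2t^2/(nc^2))$.
This is sharper than what \eqref{eq:main} requires, and it beats \eqref{eq:tail} when
$n\beta<3L/2$. A few more lines, given in Appendix~\ref{app:sharp} and not needed for
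Theorem~\ref{thm}, remove this advantage.

\begin{proposition}\label{prop}
For a $\beta$-SAS algorithm with $L>0$ and all $t\ge0$,
\[
  \Prob(\Phi_S>\beta+t)\le\exp\Big(-\frac{2t^2}{Lc}\Big).
\]
\end{proposition}

Since $L\le nc$, this is at least as strong as the McDiarmid bound above for all values
of the parameters. At $\beta=0$ it is Hoeffding's inequality for an i.i.d.\ average, so the
constant $2$ cannot be increased.

\section{Discussion and conclusion}

The generalization theorem for SAS algorithms follows from one weighted exchange of a
training point and a test point. We close with three comments on scope.

\emph{The lower tail needs no further argument.}
Replacing $\avg{z}{S}$ by $L-\avg{z}{S}$ preserves the range and the stability coefficient,
and changes the sign of $\Phi_S$. Hence the error term in \eqref{eq:main} bounds
$|R_S-\hat R_S|$ with probability at least $1-\delta$.

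\emph{Convergent algorithms are covered too.}
The proof uses only the boundedness and the stability of $(S,z)\mapsto\avg{z}{S}$. It
applies unchanged to the loss of any uniformly stable algorithm, whether or not the
algorithm is symmetric in its training points.

\emph{Estimating $\beta$ is a separate question.}
\citet{clgj} also relate $\beta$ to the mixing rate of a Markov operator on loss values.
That result is independent of their generalization theorem, and we neither use nor
reprove it.

\appendix

\section{Proof of Theorem~\ref{thm}}
\label{app:main}

If $L=0$, both risks vanish and \eqref{eq:main} is trivial, so let $L>0$. Replacing one
training point moves $R_S$ by at most $\beta$. In the average $\hat R_S$, it moves one term by
at most $L$ and each other term by at most $\beta$. It therefore moves $\Phi_S$ by at most
$c=2\beta+L/n$.

Draw $S\sim\mathcal D^n$, a point $z\sim\mathcal D$ and a uniform index
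$i\in\{1,\dots,n\}$ independently, and let $S'$ be $S$ with $z_i$ replaced by $z$. The pairs
$(S,z_i)$ and $(S',z)$ have the same law, since each is an i.i.d.\ sample together with a
uniformly chosen entry of it. Let $M(\theta)=\E[e^{\theta\Phi_S}]$. As $\Phi_S$ is bounded,
we may differentiate under the expectation. For $\theta\ge0$,
\begin{align}
M'(\theta)
 &=\E\Big[\big(\avg{z}{S}-\avg{z_i}{S}\big)\,e^{\theta\Phi_S}\Big]\label{eq:derivative}\\
 &=\E\Big[\avg{z}{S}\,e^{\theta\Phi_S}-\avg{z}{S'}\,e^{\theta\Phi_{S'}}\Big]\notag\\
 &=\E\Big[\Big(\underbrace{\avg{z}{S}-\avg{z}{S'}}_{\le\,\beta}
   +\underbrace{\avg{z}{S'}}_{\in\,[0,L]}\,
    \underbrace{\big(1-e^{\theta(\Phi_{S'}-\Phi_S)}\big)}_{\le\,c\,\theta}\Big)\,
    e^{\theta\Phi_S}\Big]
 \;\le\;(\beta+Lc\,\theta)\,M(\theta).\notag
\end{align}
The first line holds because averaging $\avg{z}{S}-\avg{z_i}{S}$ over $z$ and $i$ gives
$\Phi_S$. The second is the equality of laws, and the third uses $1-e^x\le-x$.

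Dividing by $M$ and integrating from $M(0)=1$ gives
$\log M(\theta)\le\beta\theta+Lc\,\theta^2/2$. Markov's inequality with $\theta=t/(Lc)$
now yields
\[
  \Prob(\Phi_S>\beta+t)\le e^{-\theta(\beta+t)}M(\theta)\le e^{-t^2/(2Lc)},
\]
which is \eqref{eq:tail}. Finally, $nLc=2n\beta L+L^2\le(n\beta+L)^2$. For
$t=2(n\beta+L)\sqrt{\log(2/\delta)/(2n)}$ the right side is therefore at most $\delta/2$,
which proves \eqref{eq:main}.\qed

\section{Proof of Proposition~\ref{prop}}
\label{app:sharp}

Keep the notation of Appendix~\ref{app:main}, fix $\theta\ge0$, and set
\[
  (X,W)=\big(\avg{z_i}{S}/L,\ e^{\theta\Phi_S}\big),\qquad
  (X',W')=\big(\avg{z}{S'}/L,\ e^{\theta\Phi_{S'}}\big).
\]
Then $X,X'\in[0,1]$ and $W'\le e^{c\theta}W$. Using $\avg{z}{S}\le\avg{z}{S'}+\beta$ in
\eqref{eq:derivative} gives
\[
  M'(\theta)\le\beta M(\theta)+L\,\E[(X'-X)W].
\]
Let $\E_*$ denote expectation conditional on $i$ and $(z_j)_{j\ne i}$. Under this
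conditioning, $(X,W)$ and $(X',W')$ are the same function of $z_i$ and of $z$ respectively,
so they are independent and identically distributed. Put $p=\E_*X$ and
$q=\E_*[XW]/\E_*W$. Then $\E_*[(X'-X)W]=(p-q)\,\E_*W$, and
\[
  p(1-q)\,\E_*W=\E_*[X(1-X')W']\le e^{c\theta}\,\E_*[XW(1-X')]
  =e^{c\theta}\,q(1-p)\,\E_*W .
\]
If $p\in\{0,1\}$, then $q=p$. Otherwise $q\in(0,1)$, because $W>0$, and the last display
reads $\log\frac p{1-p}-\log\frac q{1-q}\le c\,\theta$. The function
$u\mapsto\log\frac u{1-u}$ has derivative at least $4$ on $(0,1)$, so in both cases
$p-q\le c\,\theta/4$. Hence
\[
  M'(\theta)\le(\beta+Lc\,\theta/4)\,M(\theta).
\]
Integrating and applying Markov's inequality as before, with $Lc/4$ in place of $Lc$,
proves the claim.\qed

\end{document}
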